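# Jumps in Discrete All-Pay Bidding Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an all-pay bidding game, two players bid chips for control of each move and pay their bids to each other. We ask how much a few extra chips can change the probability of winning. Consider all finite acyclic win/lose games that are played with $N$ chips, give tied bids to the richer player, and last $o(N)$ moves. For $0<x<1$, let $J(x)$ be the largest change that $o(N)$ chips can cause, as $N\to\infty$, when a player holds a share $x$ of the chips. We prove that $J(x)>0$ exactly when $x$ is rational, and that $J(x)\le 1/(1+(p-1)e)$ whenever a prime power $p^e$ divides the denominator of $2x$. The bound is attained at $x=2^{-k}$, where $J(x)=1/k$. In particular, the only share in $(0,1)$ at which these games can have a sharp threshold is $1/2$. A restriction on length is needed: games of at most $6N$ moves can have a sharp threshold at any share.

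## 1 Introduction

In a bidding game, an auction before each move decides who controls it. If only the higher bidder pays, we get the Richman games of Lazarus, Loeb, Propp, Stromquist and Ullman [5, 6]. Each has a sharp threshold, its Richman value. A player whose share of the money is above her threshold wins surely, and one whose share is below it loses surely. Richman values are computed by averaging, so every dyadic rational in $(0,1)$ is the threshold of some acyclic game. Develin and Payne [3] developed the corresponding theory for whole chips.

Menz, Wang and Xie [8] studied the discrete game in which both players pay their bids to each other. Optimal bids are then random, and the threshold is replaced by a winning probability that increases with the chip count. Their theory is built on precise games, in which every additional chip is worth something. We ask how much a chip can be worth. Could an elaborate game imitate a Richman game, so that a player almost certainly loses just below $60\%$ of the chips and almost certainly wins just above?

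The closest earlier work is by Avni, Ibsen-Jensen and Tkadlec [1], on the variant where real-valued bids are paid to a bank. They found the thresholds for winning surely, gave an approximation scheme for acyclic games, and showed that the value of "win twice in a row" is a staircase function of the budget. Avni, Jecker and Žikelić [2] solved strongly connected mean-payoff games, where the value does not depend on the share when bids are paid to the opponent. We know of no earlier bound on jumps that holds across all games.

### 1.1 A Game of Two Moves Against One

Suppose that Alice needs two moves to win, Bob needs one, and there are $101$ chips. Tied bids go to the richer player. Alice wins exactly when she takes the first auction and still has at least $51$ chips for the second.

If she starts with $a\ge51$ chips, she succeeds when her bid exceeds Bob's by one of $0,\dots,a-51$. Bob has $102-a$ possible bids, and Alice can cover them with $\lceil(102-a)/(a-50)\rceil$ bids of her own. She chooses uniformly among these, and Bob chooses uniformly among the multiples of $a-50$ that he can afford. The two guarantees agree and give the following values.

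| Alice's chips | 61–62 | 63–67 | 68–75 | 76–101 |
|---|---|---|---|---|
| Probability that she wins | 1/4 | 1/3 | 1/2 | 1 |

Most chips are worth nothing. The 76th is worth $1/2$, the 68th is worth $1/6$, and the 63rd is worth $1/12$. As the total number of chips grows, these jumps persist at the shares $3/4$, $2/3$ and $5/8$.

### 1.2 Overview of Results

In the example, the jumps occur at rational shares, and simpler fractions carry larger jumps. We show that arithmetic limits the jumps of every finite acyclic game that is short compared with the number $N$ of chips. The game may vary with $N$ and have any number of positions.

Section 2 defines the largest possible jump $J(x)$ at a share $x$. For $0<x<1$, Theorems 3.4 and 4.3 show that

- $J(x)=0$ if and only if $x$ is irrational;
- $J(x)\le \dfrac1{1+(p-1)e}$ if $x$ is rational and the prime power $p^e$ divides the denominator of $2x$;
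- $J(2^{-k})=J(1-2^{-k})=1/k$ for every $k\ge1$.

Thus a jump of size $1$ is possible only at $1/2$, and the jump at $3/4$ in the example is the largest possible anywhere else. At $60\%$ no jump exceeds $1/5$. We do not determine $J$ exactly at the other rationals.

The main tool is the Order Theorem (Theorem 3.3). It bounds a jump in terms of the jumps one turn later, using any linear order on the bids that puts bidding nothing before bidding everything. The arithmetic enters through the choice of order.

Theorem 4.4 shows that the conclusions fail for games of length proportional to $N$. Finally, Theorem 5.2 shows that at an irrational share, a number of chips proportional to the length of the game determines the limiting value to any fixed accuracy, uniformly over all games.

## 2 Jumps of the Winning Probability

We use the model of [8]. A game is a finite acyclic directed graph with a starting vertex and two terminal vertices, one won by player $A$ and one by player $B$. At every other vertex each player has a nonempty set of moves. We identify a position $G$ with the game starting there. Its **depth** $d(G)$ is the length of the longest path from it.

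There are $N$ chips. If $A$ holds $a$ of them, she bids an integer $j\in[0,a]$ while $B$ bids an integer $i\in[0,N-a]$. Afterwards $A$ holds $a-j+i$ chips, and the higher bidder decides who moves. The richer player has **advantage**, meaning that he or she wins tied bids. At equal chip counts a fixed player has advantage. We allow either choice of that player, and all our results hold for each.

Write $f_G(a)$, or $f_G^N(a)$, for the probability that $A$ wins under optimal play. For nonterminal $G$, let $F_A$ be the pointwise maximum of $f_{G'}$ over $A$'s moves $G\to G'$, and let $F_B$ be the pointwise minimum over $B$'s moves. Put
$$P=\max(F_A,F_B),\qquad Q=\min(F_A,F_B).$$
Then $f_G(a)$ is the value of the matrix game
$$M_a(j,i)=\begin{cases}P(a-j+i)&\text{if $A$ wins the bid,}\\ Q(a-j+i)&\text{if $B$ wins the bid.}\end{cases}$$

**Lemma 2.1.** *Let $G$ be nonterminal.*

*(a) The functions $f_G$, $P$ and $Q$ are nondecreasing.*

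*(b) If $R\in\{P,Q\}$ and $c\le c'$, then $R(c')-R(c)\le\max_{G'}\big(f_{G'}(c')-f_{G'}(c)\big)$, where $G'$ ranges over the successors of $G$.*

*Proof.* By induction on depth, $P$ and $Q$ are nondecreasing. Giving $A$ one of $B$'s chips enlarges her set of bids, shrinks his, and cannot cost her the advantage. Since $P\ge Q$, no matrix entry decreases. This proves (a). Part (b) holds because a common upper bound on increments is preserved by maxima and minima. ∎

**Definition.** For $x\in[0,1]$ and $\delta>0$, let $\omega(x,\delta)$ be the supremum of $f^N_G(a')-f^N_G(a)$ over all $G,N,a,a'$, and both conventions at equal counts, such that
$$d(G)\le\delta N,\qquad |a/N-x|\le\delta,\qquad |a'/N-x|\le\delta .$$
The **maximal jump** at $x$ is $J(x)=\lim_{\delta\downarrow0}\omega(x,\delta)$.

Equivalently, $J(x)$ is the largest limit of such increments along sequences with $d(G)/N\to0$ and $a/N,\,a'/N\to x$. This includes any fixed game played with more and more chips. By Lemma 2.1, $J(x)$ also bounds the limiting increments of $P$ and $Q$. A sharp threshold at $x$ is possible exactly when $J(x)=1$. Exchanging the players gives $J(x)=J(1-x)$.

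## 3 Bounding the Jumps

In Sections 3.1 and 3.2 we fix $x\in(1/2,1)$ with $\eta=J(x)>0$, and write $y=1-x$ for $B$'s share. We will compare a good strategy for $A$ just above a jump with a good strategy for $B$ just below it.

### 3.1 Small Bids

The depth is unbounded, so a jump might conceivably be handed down through many turns in which both players bid almost nothing. Our first task is to find a turn with substantial bids. We need the fact that the distance between two independent copies of a bid cannot concentrate near one positive value.

**Lemma 3.1.** *Let $D=|X-X'|$ and $D'=|Y-Y'|$, where $X,X'$ are independent copies of a finitely supported real random variable, and likewise $Y,Y'$. For any real functions $g,h$, there are $t$ in the support of $D$ and $s$ in the support of $D'$ with*
$$s\le4|t-s|\qquad\text{and}\qquad g(t)-h(s)\ge\mathbb E g(D)-\mathbb E h(D').$$

*Proof.* Call $s,t\ge0$ *close* if $4|t-s|<\max(s,t)$. In that case $3s/4<t<4s/3$. Among three real numbers, one distance is the sum of the other two, so the three distances cannot all be close to the same $s$.

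We now follow the usual proof of Mantel's theorem. Fix $s$, let $q(u)$ be the probability that $|u-X|$ is close to $s$, and let $\pi=\mathbb Eq(X)$. If $|u-v|$ is close to $s$, then $q(u)+q(v)\le1$. Hence
$$2\pi^2\le2\,\mathbb E[q(X)^2]=\mathbb E\big[(q(X)+q(X'))\mathbf 1_{\{D\text{ close to }s\}}\big]\le\pi .$$
So $D$ is close to any given number with probability at most $1/2$, and the same holds for $D'$.

Let $\gamma$ be the maximum of $g(t)-h(s)$ over pairs in the supports that are not close. Let $t^*$ maximize $g$ and $s^*$ minimize $h$ on the respective supports, so that $\gamma\le g(t^*)-h(s^*)$. Each of the events $g(D)\le h(s^*)+\gamma$ and $h(D')\ge g(t^*)-\gamma$ has probability at least $1/2$. Therefore
$$\mathbb Eg(D)\le\tfrac12\big(g(t^*)+h(s^*)+\gamma\big),\qquad \mathbb Eh(D')\ge\tfrac12\big(g(t^*)+h(s^*)-\gamma\big).$$
Subtracting proves the lemma. ∎

The next proof maximizes a difference of values minus a penalty. This is the doubling of variables method from the theory of viscosity solutions; see Ishii and Lions [4], and Luiro and Parviainen [7] for its use in stochastic games.

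**Lemma 3.2.** *There is a sequence of games $G_n$, totals $N=N_n\to\infty$, and chip counts $a=a_n\le a'=a'_n$ with the following properties.*

*(a) We have $d(G_n)/N\to0$, both $a/N$ and $a'/N$ tend to $x$, and $f_{G_n}(a')-f_{G_n}(a)\to\eta$.*

*(b) There are optimal bid distributions $\sigma_n$ for $A$ at count $a'$ and $\tau_n$ for $B$ at count $a$ which, after bids are divided by $N$, converge weakly to probability measures $\sigma,\tau$ on $[0,y]$ with $\sigma(\{0\})\tau(\{0\})<1$.*

*Proof.* For $0\le c\le c'\le N$ put
$$\Pi(c,c')=(c/N-x)^2+16r(2-r),\qquad r=(c'-c)/N .$$
For each $n$, choose $G$, $N$ and $c_0\le c_0'$ with
$$f_G(c_0')-f_G(c_0)\ge\eta-1/n,\qquad \Pi(c_0,c_0')+33\,d(G)/N\le1/n^2 .$$
Over all positions $H$ of $G$ and all $c\le c'$, maximize
$$f_H(c')-f_H(c)-n\big(\Pi(c,c')+33\,d(H)/N\big).$$
Let $(G_n,a,a')$ be a maximizer, and write $f=f_{G_n}$ and $\Delta=f(a')-f(a)$. From now on $n$ is large.

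The maximum is at least $\eta-2/n>0$. So $G_n$ is nonterminal and $\Pi(a,a')+33d(G_n)/N\le1/n$. This gives $N\to\infty$, $d(G_n)/N\to0$ and $a/N,a'/N\to x$. Since $\Delta\ge\eta-2/n$, the definition of $J$ gives $\Delta\to\eta$, proving (a).

The successors of $G_n$ have smaller depth. By maximality and Lemma 2.1(b), for $R\in\{P,Q\}$ and $c\le c'$,
$$R(c')-R(c)\le\Delta+n\big(\Pi(c,c')-\Pi(a,a')-33/N\big).\tag{1}$$

Player $A$ has advantage at both counts. At $a'$ she never needs to bid more than $N-a'$, so choose an optimal $\sigma_n$ supported on $[0,N-a']$, and choose any optimal $\tau_n$. Along a subsequence the rescaled distributions converge to measures $\sigma,\tau$ on $[0,y]$. Suppose for a contradiction that both are concentrated at $0$.

Fix $0<\rho<y/2$ with $\omega(x,2\rho)<3\eta/2$. Call a bid *small* if it is at most $\rho N$, and let $\nu=\lfloor\rho N/2\rfloor$. A bid of $\nu$ wins the auction with probability $1-o(1)$ against either $\sigma_n$ or $\tau_n$. Their optimality therefore gives
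$$P(a-\nu)\le f(a)+o(1),\qquad Q(a'+\nu)\ge f(a')-o(1).\tag{2}$$

We now let each player imitate the other's small bids. At count $a'$, let $A$ bid $j\sim\sigma_n$. Let $B$ bid $j'+1$, where $j'$ is an independent sample of $\sigma_n$ conditioned to be small. The expected payoff is at least $f(a')$.

If $j$ is not small, then $A$ wins the bid. She is left with at most $a-\nu$ chips unless $j'>\rho N/4$, which has probability $o(1)$. By (2), her conditional expected payoff is at most $f(a)+o(1)<f(a')$. So her conditional expected payoff when $j$ is small is at least $f(a')$.

Given that $j$ is small, $j$ and $j'$ are independent and identically distributed. Put $D=|j-j'|$. The payoff is $P(a'+1-D)$ if $j>j'$, and $Q(a'+1+D)$ otherwise. By symmetry and $Q\le P$,
$$2f(a')\le\mathbb E\big[P(a'+1-D)+Q(a'+1+D)\big].$$

Similarly, at count $a$, let $B$ bid $i\sim\tau_n$, and let $A$ bid an independent sample $i'$ of $\tau_n$ conditioned to be small. If $i$ is not small, then $B$ wins the bid, and $A$ has at least $a'+\nu$ chips with probability $1-o(1)$. By (2), the conditional expected payoff is at least $f(a')-o(1)>f(a)$. So it is at most $f(a)$ when $i$ is small. Under that conditioning put $D'=|i-i'|$. Since $A$ wins ties,
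$$2f(a)\ge\mathbb E\big[P(a-D')+Q(a+D')\big].$$

By Lemma 3.1 there are integers $s,t\in[0,\rho N]$ with $s\le4|t-s|$ and
$$2\Delta\le\big[P(a'+1-t)-P(a-s)\big]+\big[Q(a'+1+t)-Q(a+s)\big].$$
Each bracket is at most $\omega(x,2\rho)<3\eta/2$, so both are positive. By monotonicity, the first argument in each bracket exceeds the second, and (1) applies to both. Adding the two inequalities gives
$$\frac{66}N\le\Pi(a-s,a'+1-t)+\Pi(a+s,a'+1+t)-2\Pi(a,a').$$
Expanding the quadratic $\Pi$, the right side is at most
$$\frac{2s^2-32(t-s)^2}{N^2}+\frac{64}N\le\frac{64}N .$$
This contradiction proves (b). ∎

### 3.2 Ordering the Bids

If $A$ bids a share $u$ and $B$ bids a share $v$, then $A$'s share becomes $x-u+v$. A jump at $x$ may be inherited from a jump at that point. By perturbing the bids slightly, we can cancel the contribution of every pair with $u\prec v$, for an almost arbitrary order $\prec$.

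**Theorem 3.3 (Order Theorem).** *Let $1/2<x<1$, $y=1-x$ and $\eta=J(x)>0$. Let $\prec_1,\dots,\prec_m$ be linear orders on $[0,y]$, each with $0\prec_k y$. For $u\ne v$, let $m(u,v)$ be the number of these orders in which $u$ comes after $v$. Then*
$$m\,\eta\le(1-\eta)\sup_{u\ne v}\ m(u,v)\,J(x-u+v).$$

*Proof.* Take the sequence from Lemma 3.2. By Skorokhod's representation theorem we can realize bids $j_n\sim\sigma_n$ and $i_n\sim\tau_n$ so that $j_n/N\to\xi$ and $i_n/N\to\zeta$ almost surely. We take the two sequences independent of each other, so $\xi\sim\sigma$ and $\zeta\sim\tau$ are independent.

Define $\varepsilon=\varepsilon_n>0$ by
$$\varepsilon^2=\mathbb E|j_n/N-\xi|+\mathbb E|i_n/N-\zeta|+|a/N-x|+|a'/N-x|+1/N .$$
Then $\varepsilon\to0$. Along a subsequence, all of $j_n/N-\xi$, $i_n/N-\zeta$, $a/N-x$, $a'/N-x$ and $1/N$ are almost surely $o(\varepsilon)$.

Let $\alpha,\beta$ be Borel functions on $[0,y]$ taking finitely many values, with $\alpha(0)>0$, $\beta(0)>0$ and $\beta(y)<0$. Define test bids
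$$\psi_n=\lfloor N(\xi+\varepsilon\alpha(\xi))\rfloor,\qquad \varphi_n=\lfloor N(\zeta+\varepsilon\beta(\zeta))\rfloor,$$
for $A$ at count $a$ and for $B$ at count $a'$, respectively. Replace an illegal test bid by $0$. The three sign conditions, together with $y<x$, ensure that almost surely this happens for only finitely many $n$. Put
$$Z_n=M_{a'}(j_n,\varphi_n)-M_a(\psi_n,i_n),\qquad Z=\limsup_n Z_n\le1 .$$
Since $\varphi_n$ is independent of $j_n$, and $\psi_n$ of $i_n$, optimality gives $\mathbb EZ_n\ge f_{G_n}(a')-f_{G_n}(a)$. By Fatou's lemma applied to $1-Z_n$,
$$\eta\le\mathbb EZ.\tag{3}$$

Consider an outcome with $(\xi,\zeta)=(u,v)$. Call $(u,v)$ *consistent* if $u\ne v$ or $\max(\alpha(u),\beta(v))>0$. We claim that, almost surely on consistent pairs,
$$Z\le J(x-u+v),\qquad\text{and}\qquad Z\le0\ \text{ if }\ \alpha(u)+\beta(v)<0.\tag{4}$$

Let $n$ be large. If $u\ne v$, the two auctions have the same winner. If $u=v$ and $\alpha(u)>0$, then $A$ wins the auction at $a$. If $u=v$ and $\beta(v)>0$, she loses the auction at $a'$. In no case does she win at $a'$ and lose at $a$. Since $P\ge Q$, it follows that $Z_n\le R(c')-R(c)$ for some $R\in\{P,Q\}$, where
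$$\begin{aligned}c'&=a'-j_n+\varphi_n=N\big(x-u+v+\varepsilon\beta(v)+o(\varepsilon)\big),\\ c&=a-\psi_n+i_n=N\big(x-u+v-\varepsilon\alpha(u)+o(\varepsilon)\big).\end{aligned}$$
The first part of (4) follows from the definition of $J$. The second holds because $c'<c$ eventually.

We apply this twice. Let $w=1-\Pr(\xi=\zeta=0)$, which is positive by Lemma 3.2.

First take $\alpha=\beta$ equal to $1$ at $0$ and to $-2$ elsewhere. By (4), $Z\le0$ when $\xi\ne\zeta$, and $Z\le\eta$ when $\xi=\zeta=0$. So (3) gives $\Pr(\xi=\zeta\ne0)\ge w\eta$. Equivalently,
$$\Pr(\xi\ne\zeta)\le(1-\eta)w.\tag{5}$$

Next fix $\theta>0$. Independent variables can coincide with positive probability only at atoms, so there is a finite set $U\subset[0,y]$ containing $0$ and $y$ with $\Pr(\xi=\zeta\notin U)\le\theta$. Given one of our orders $\prec$, choose a map $\kappa:U\to\mathbb Z$ that is strictly increasing for $\prec$ and has $\kappa(0)=0$. Set $\alpha(0)=\beta(0)=1$ and
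$$\alpha(u)=3\kappa(u)-1,\qquad\beta(u)=-3\kappa(u)-1\qquad(u\in U\setminus\{0\}).$$
Outside $U$, set $\alpha=\beta=-K$, where $K$ exceeds all the values on $U$. Since $0\prec y$, we have $\beta(y)<0$.

A pair $(u,u)$ with $u\in U\setminus\{0\}$ is consistent and has $\alpha(u)+\beta(u)=-2$. A pair with $u\ne v$ has $\alpha(u)+\beta(v)<0$ unless $u,v\in U$ and $u\succ v$. Thus (3) and (4) give
$$\eta\le(1-w)\eta+\theta+\sum_{u,v\in U,\ u\succ v}\sigma(\{u\})\,\tau(\{v\})\,J(x-u+v).$$
Summing over the $m$ orders,
$$mw\eta\le m\theta+\Pr(\xi\ne\zeta)\,\sup_{u\ne v}m(u,v)J(x-u+v).$$
Apply (5), let $\theta\to0$, and divide by $w$. ∎

### 3.3 Denominators

The usual order alone gives $\eta\le1-\eta$, which already rules out a sharp threshold at $x$. To get more, we choose orders in which $u$ rarely comes after $v$ when $x-u+v$ is a simple fraction.

**Theorem 3.4.** *Let $0<x<1$. If $x$ is irrational, then $J(x)=0$. If $x$ is rational, $p$ is prime, and $p^e$ divides the denominator of $2x$ in lowest terms, then*
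$$J(x)\le\frac1{1+(p-1)e}.$$

*Proof.* Fix $p$. For $k\ge0$, let $\Gamma_k$ be the additive group of rationals $z$ such that $p^{k+1}$ does not divide the denominator of $2z$. These groups increase with $k$, contain $1/2$, and satisfy $p^k\Gamma_k\subseteq\Gamma_0$. For $e\ge1$ put
$$\eta_e=\sup\{J(x):x\in[0,1]\setminus\Gamma_{e-1}\}.$$
We show by induction on $e$ that $\eta_e\le1/(1+m)$, where $m=(p-1)e$. This proves both claims, because an irrational number lies in no $\Gamma_k$.

We may assume $\eta_e>0$. Take $x\notin\Gamma_{e-1}$ with $J(x)>0$. By symmetry we may assume $1/2<x<1$. The order of $x$ in $\mathbb R/\Gamma_0$ is infinite or a multiple of $p^e$. Homomorphisms into the divisible group $\mathbb R/\mathbb Z$ extend from subgroups, so there is a homomorphism $\chi:\mathbb R\to\mathbb R/\mathbb Z$ with
$$\chi(\Gamma_0)=0,\qquad\chi(x)=-p^{-e}.$$
For $0\le k<e$ and $1\le t\le p-1$, let $\prec_{k,t}$ order the points $u\in[0,1-x]$ by the fractional part of
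$$p^k\chi(u)-t/p-p^{k-e},$$
with ties broken by the usual order. This gives $m$ orders.

Suppose $z=x-u+v$ lies in $\Gamma_k$. Then $p^k\chi(v)=p^k\chi(u)+p^{k-e}$. So $u\prec_{k,t}v$ unless this addition wraps the fractional part around. That happens exactly when
$$p^k\chi(u)\in[\,t/p,\ t/p+p^{k-e})\pmod 1 .$$
Write $\chi(u)=0.d_1d_2\ldots$ in base $p$, using the terminating expansion if there is a choice. The condition says that $d_{k+1}=t$ is the last nonzero digit among $d_1,\dots,d_e$. For a given $u$, it therefore holds for at most one pair $(k,t)$, and for $u=0$ it holds for none.

Taking $u=0$ and $v=1-x$ gives $z=1\in\Gamma_0$. So $0$ precedes $1-x$ in every order, and the Order Theorem applies.

Now consider any $u\ne v$, and let $z=x-u+v$. If $z\in\Gamma_{e-1}$, let $k$ be least with $z\in\Gamma_k$. There are $(p-1)k$ orders with first index below $k$, and $u$ comes after $v$ in at most one of the others. Thus $m(u,v)\le1+(p-1)k$. Also $J(z)\le1/(1+(p-1)k)$, by induction if $k\ge1$ and trivially if $k=0$. So $m(u,v)J(z)\le1$. If instead $z\notin\Gamma_{e-1}$, then $m(u,v)J(z)\le m\eta_e$.

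The Order Theorem now gives $mJ(x)\le(1-J(x))\max(1,m\eta_e)$. Letting $J(x)$ approach its supremum,
$$m\eta_e\le(1-\eta_e)\max(1,m\eta_e).$$
Since $\eta_e>0$, the maximum cannot equal $m\eta_e$. Hence $m\eta_e\le1-\eta_e$, as required. ∎

**Corollary 3.5.** *Let $0<x<1$. Then $J(x)\le1/2$ unless $x=1/2$, and $J(x)\le1/3$ unless $4x$ is an integer. For reduced fractions $r/s\in(0,1)$,*
$$J(r/s)=O\!\left(\frac{\log\log s}{\log s}\right)\qquad(s\to\infty).$$
*In particular, for each $\eta>0$ only finitely many shares admit a jump of size at least $\eta$.*

*Proof.* The denominator of $2x$ exceeds $1$ unless $x=1/2$. It is divisible by $4$ or by an odd prime unless $4x$ is an integer. This gives the first two bounds.

If $J(r/s)=\eta>0$, every prime power $p^e>1$ dividing the denominator of $2r/s$ has $p\le1/\eta$ and $e\le1/(\eta(p-1))$. Mertens' estimate $\sum_{p\le T}(\log p)/p=\log T+O(1)$ gives
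$$\log s\le\log2+\frac1\eta\sum_{p\le1/\eta}\frac{\log p}{p-1}=O\!\left(\frac1\eta\log\frac2\eta\right),$$
and the remaining claims follow. ∎

## 4 Games with Jumps

### 4.1 Winning $k$ Moves in a Row

One family of games supplies all our lower bounds on $J$. In $W_k$, player $A$ needs $k$ moves and player $B$ needs one, so $W_2$ is the game of Section 1.1. Take $N$ odd, and let $g_k(b)$ be $A$'s winning probability when $B$ holds $b$ chips.

For $k\ge1$ and $b>N/2$ we have $g_k(b)=0$, and we extend this to $b>N$. For $b<N/2$, bids $j$ and $i$ give the payoff $g_{k-1}(b+j-i)$ if $j\ge i$ and $0$ otherwise, where $g_0=1$.

**Proposition 4.1.** *Let $k\ge1$. If $2^kb<N$, then $g_k(b)=1$. If $2^kb>N$, then $g_k(b)\le1-1/k$.*

*Proof.* We use induction on $k$. In the first case $A$ bids $b$, wins the auction, and leaves $B$ with at most $2b$ chips.

The second claim is clear if $b>N/2$, which covers $k=1$. Otherwise let $B$ bid $b$ with probability $1/k$, and $0$ with the remaining probability. If $A$ bids less than $b$, she loses with probability at least $1/k$. If she bids at least $b$, then with probability $(k-1)/k$ player $B$ enters $W_{k-1}$ with at least $2b$ chips. From there he wins with probability at least $1/(k-1)$. ∎

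To reach the other rationals, we follow a jump from $W_k$ to $W_{k+1}$. Say that $W_k$ **drops at** $\lambda$ if there is $c>0$ such that, for all large odd $N$, some integer $t=\lambda N+O(1)$ satisfies $g_k(t-1)-g_k(t)\ge c$.

The strategies in the next proof follow the pattern of the Reverse Theorem of [8]: one player uses the other's weights backwards. Our games are not precise, so we verify the guarantees directly.

**Lemma 4.2.** *If $W_k$ drops at $\lambda\in(0,1/2]$, then $W_{k+1}$ drops at $\lambda m/(m+1)$ for every integer $m\ge1$.*

*Proof.* Write $g=g_k$ and take $c,t$ as above. Let $b$ be the largest integer with $(m+1)b<mt$, and let $b'=m(t-b)$. Then $b<b'\le b+m+1$. Both numbers equal $\lambda mN/(m+1)+O(1)$, so they are less than $N/2$ for large $N$. Also $g(b)\ge g(t-1)\ge c$.

Consider a walk from $0$ with independent positive integer steps distributed as
$$\mu(d)=\frac{g(b+d-1)-g(b+d)}{g(b)}\qquad(d\ge1).$$
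Let $u_i$ be the probability that the walk visits $i$, and put $U(j)=u_0+\dots+u_j$. A step exceeds $d$ with probability $g(b+d)/g(b)$. Decomposing according to the last point visited in $[0,j]$ gives
$$\sum_{i=0}^j u_i\,g(b+j-i)=g(b)\qquad(j\ge0).\tag{6}$$

When $B$ has $b$ chips, let $A$ bid $b-i$ with probability $u_i/U(b)$, for $0\le i\le b$. Against any bid $i_0$, equation (6) with $j=b-i_0$ shows that her payoff is $g(b)/U(b)$.

When $B$ has $b'$ chips, let him bid $i$ with probability $u_i/U(b')$, for $0\le i\le b'$. Since $g$ is nonincreasing, (6) shows that no bid earns $A$ more than $g(b)/U(b')$. Therefore
$$g_{k+1}(b)-g_{k+1}(b')\ge\frac{g(b)}{U(b)}-\frac{g(b)}{U(b')}\ge\frac{g(b)\,u_{b'}}{U(b')^2}.$$

The walk reaches $b'$ if its first $m$ steps all equal $t-b$, so $u_{b'}\ge c^m$. Since $g\ge c$ on $[b,t-1]$, equation (6) shows that any $t-b$ consecutive terms $u_i$ sum to at most $g(b)/c$. Hence $U(b')\le(m+1)g(b)/c$.

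It follows that $g_{k+1}(b)-g_{k+1}(b')\ge c^{m+2}/(m+1)^2$. One of the at most $m+1$ chips between $b$ and $b'$ accounts for at least $c^{m+2}/(m+1)^3$ of this difference. ∎

**Theorem 4.3.** *We have $J(x)>0$ for every rational $x\in(0,1)$. For every $k\ge1$,*
$$J(2^{-k})=J(1-2^{-k})=1/k .$$

*Proof.* The game $W_1$ drops at $1/2$. For rational $x\in(1/2,1)$, write $2(1-x)=r/s$ with $1\le r<s$. Apply Lemma 4.2 with $m=r,r+1,\dots,s-1$. The product of the factors $m/(m+1)$ is $r/s$, so $W_{s-r+1}$ drops at $1-x$. Hence $J(x)>0$, and symmetry covers $x<1/2$.

Proposition 4.1 gives $J(1-2^{-k})\ge1/k$. Theorem 3.4 with $p=2$ and $e=k-1$ gives the reverse inequality. ∎

The denominators $s=2^k$ show that the rate in Corollary 3.5 is best possible up to the factor $\log\log s$.

### 4.2 Long Games

A player with advantage can bid $0$ and make her opponent pay a chip for every auction he wins. Over $o(N)$ turns this hardly affects the shares. Over a number of turns proportional to $N$, it can create a sharp threshold anywhere.

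**Theorem 4.4.** *For all integers $N\ge1$ and $N/2<a\le N$, there is a game $G$ of depth at most $6N$ with $f_G(a)=1$ and $f_G(a-1)\le \exp(-N/10)$.*

*Proof.* Let $m=N-a+1$. Let $G$ be the race in which $A$ needs $5N$ moves and $B$ needs $m$. Its depth is $5N+m-1\le6N$.

With $a$ chips, $A$ always bids $0$ and moves whenever she wins the bid. She keeps the advantage, so each auction that $B$ wins costs him at least one of his $m-1$ chips. Thus $f_G(a)=1$.

With $m$ chips, $B$ bids $0$ or $1$ by a fair coin and moves whenever he wins the bid. Let $b$ be his chip count and $k$ the number of moves he has made. He loses a chip only when he gains a move, so $b+k\ge m$ throughout. In particular he can afford these bids until he has won.

The quantity $b+2k$ never decreases, and it increases whenever exactly one of the two bids is $0$. It starts at $m$ and is at most $N+2m-2$ while $B$ has not won. So if $A$ wins, the game lasts at least $5N$ turns and has fewer than $2N$ turns of this kind.

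Whatever $A$ does, each turn is of this kind with conditional probability $1/2$. Her winning probability is therefore at most $\Pr(\mathrm{Bin}(5N,1/2)\le2N)$. By Hoeffding's inequality, this is at most $\exp(-N/10)$. ∎

Exchanging the players gives sharp thresholds below $1/2$ as well. So the condition $d(G)=o(N)$ behind Theorem 3.4 cannot be weakened to $d(G)=O(N)$.

## 5 Convergence of Values

We close by asking how many chips a game needs before its value settles down. The following rounding argument is an analogue of [1, Theorem 4.1]. It controls the error in the share, and Theorem 3.4 converts this into control of the winning probability.

**Lemma 5.1.** *If $a'/N'\ge a/N+d(G)(1/N+1/N')$, then $f_G^{N'}(a')\ge f_G^N(a)$.*

*Proof.* We use induction on depth, the terminal case being trivial. In the game with $N'$ chips, $A$ samples an optimal bid $j$ for the game with $N$ chips and bids $j'=\lceil(j+1)N'/N\rceil$. To a bid $i'$ of $B$, associate $i=\lfloor i'N/N'\rfloor$. The hypothesis makes $j'$ and $i$ legal.

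If $j\ge i$, then $j'>i'$. Moreover,
$$\frac{a'-j'+i'}{N'}\ge\frac{a-j+i}N+(d(G)-1)\Big(\frac1N+\frac1{N'}\Big).$$
By induction and $P\ge Q$, the payoff of $(j',i')$ is at least that of $(j,i)$. Averaging over $j$ proves the lemma. ∎

**Theorem 5.2.** *Let $x\in(0,1)$ be irrational. For every finite acyclic game $G$, the limit $V_G(x)=\lim_{N\to\infty}f_G^N(\lfloor xN\rfloor)$ exists. For every $\varepsilon>0$ there is $C=C(x,\varepsilon)$, independent of $G$, such that*
$$\big|f_G^N(\lfloor xN\rfloor)-V_G(x)\big|\le\varepsilon\qquad\text{whenever }N\ge C\,d(G).$$

*Proof.* By Theorem 3.4 we can choose $C$ with $x+3/C<1$ and $\omega(x,3/C)\le\varepsilon$. We may assume $d(G)\ge1$. For $N,N'\ge C\,d(G)$, Lemma 5.1 and the definition of $\omega$ give
$$f_G^N(\lfloor xN\rfloor)\le f_G^{N'}\big(\lceil(x+2/C)N'\rceil\big)\le f_G^{N'}(\lfloor xN'\rfloor)+\varepsilon .$$
The same holds with $N$ and $N'$ exchanged. So the values form a Cauchy sequence, and letting $N'\to\infty$ gives the bound. ∎

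## References

[1] G. Avni, R. Ibsen-Jensen and J. Tkadlec, *All-pay bidding games on graphs*, AAAI 2020. arXiv:1911.08360.

[2] G. Avni, I. Jecker and Đ. Žikelić, *Infinite-duration all-pay bidding games*, SODA 2021. arXiv:2005.06636.

[3] M. Develin and S. Payne, *Discrete bidding games*, Electron. J. Combin. 17 (2010). arXiv:0801.0579.

[4] H. Ishii and P.-L. Lions, *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations 83 (1990), 26–78.

[5] A. Lazarus, D. Loeb, J. Propp, W. Stromquist and D. Ullman, *Combinatorial games under auction play*, Games Econom. Behav. 27 (1999), 229–264.

[6] A. Lazarus, D. Loeb, J. Propp and D. Ullman, *Richman games*, in Games of No Chance, MSRI Publications 29, 1996.

[7] H. Luiro and M. Parviainen, *Regularity for nonlinear stochastic games*. arXiv:1509.07263.

[8] M. Menz, J. Wang and J. Xie, *Discrete all-pay bidding games*. arXiv:1504.02799.
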